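\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[title]{appendix}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\def\RR{\mathbb{R}}
\def\Vcal{\mathcal V}
\def\Ccal{\mathcal C}

\begin{document}
\title{Geometry Recovery through Token Prediction: \\ A Euclidean Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A softmax model that predicts tokens accurately also encodes which tokens occur in similar contexts. The main theorem of \citet{wang2026} makes this precise through a two-sided comparison between embedding distance and the Hellinger distance between contextual distributions. We give a simpler proof with the same assumptions and constants. The original argument reverses the conditioning with the chain rule for Kullback--Leibler divergence and shows that the model estimates each contextual distribution. We show that this step is unnecessary. After taking square roots of the joint probabilities, the theorem compares two angles, and one triangle inequality between suitably scaled vectors does so. The same proof allows the Kullback--Leibler loss to be replaced by the smaller squared Hellinger loss, for which the coefficient of the error term is optimal.
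\end{abstract}

\section{Introduction}
\label{sc:intro}

Token prediction fits the distribution of a token given its context. Similarity between tokens is usually described in the opposite direction, by the distribution of the context given the token. Theorem~1 of \citet{wang2026}, the central result of that paper, links the two. For a softmax head, it bounds the Hellinger distance between the contextual distributions of $v_1$ and $v_2$ from both sides by increasing functions of their embedding distance. The additive error is
$$
\sqrt{\epsilon_p\over \min\{p(v_1),p(v_2)\}},
$$
where $\epsilon_p$ bounds the prediction loss and $p(v)$ is the frequency of $v$.

Several earlier works contain parts of this picture. \citet{lebret2014} build word vectors from square roots of co-occurrence probabilities. \citet{oyama2023} and \citet{yokoi2024} use exponential families to relate quadratic forms in the embeddings to Kullback--Leibler divergences, up to second order. \citet{nielsen2011} identify the Bhattacharyya distance in an exponential family with the Jensen gap of its log-normalizer. The theorem of \citet{wang2026} allows the model to be misspecified and the embeddings to be far apart. Its original proof, the only one known to us, writes the fitted distribution of the context given the token as an exponential family. It then uses the chain rule for Kullback--Leibler divergence to show that each such distribution is close to its population counterpart. Is it necessary to estimate these distributions in order to compare two tokens?

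In this note, we show that it is not. We attach to each token the vector of square roots of its joint probabilities with all contexts, once for the population and once for the model. The prediction loss bounds the Euclidean error of these vectors directly, and the theorem concerns only the angles between them. What remains is a fact about four vectors, which follows from the single chain of inequalities \eqref{eq:chain}. Since the loss is never decomposed, the argument also proves the theorem for the squared Hellinger loss. Section~\ref{sc:geometry} states the results, and Appendix~\ref{app:proof} proves them without appeal to any cited work.

\section{Geometry Induced by Square-Root Probabilities}
\label{sc:geometry}

\subsection{From Joint Probabilities to Angles}

Let $\Vcal$ be a finite vocabulary and $\Ccal$ the finite or countable set of contexts with probability $p(c)>0$. We abbreviate the context $X_{j,c}$ of \citet{wang2026} to $c$, and the fitted pair $(E^\ast,\Theta^\ast)$ to $(E,\Theta)$. The target token has conditional distribution $p(v|c)$ and marginal $p(v)=\sum_c p(c)p(v|c)$. For tokens of positive frequency, the contextual dissimilarity is the squared Hellinger distance
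$$
\Gamma_h(v_1,v_2)=1-\sum_{c}\sqrt{p(c|v_1)p(c|v_2)},\qquad p(c|v)={p(c)p(v|c)\over p(v)}.
$$

Given a fitted conditional distribution $\hat p(v|c)$, define two vectors in $\ell^2(\Ccal)$ for each token:
$$
f_v(c)=\sqrt{p(c)p(v|c)}\qquad{\rm and}\qquad g_v(c)=\sqrt{p(c)\hat p(v|c)}.
$$
For nonzero vectors $x$ and $y$, let $\cos(x,y)$ and $\sin(x,y)$ be the cosine and sine of the angle between them, and put
$$
h(x,y)=\sqrt{1-\cos(x,y)}.
$$
These quantities are symmetric and do not change when either vector is multiplied by a positive number. By definition,
$$
\|f_v\|^2=p(v)\qquad{\rm and}\qquad \sqrt{\Gamma_h(v_1,v_2)}=h(f_{v_1},f_{v_2}).
$$
Reading the overlap of two distributions as a cosine goes back to \citet{bhattacharyya1943}. Finally, the squared Hellinger loss of the model is
$$
\epsilon_h=\sum_{c}p(c)\sum_{v}\left(\sqrt{p(v|c)}-\sqrt{\hat p(v|c)}\right)^2=\sum_{v}\|f_v-g_v\|^2.
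$$

\subsection{Recovery of Contextual Dissimilarity}

We work under the conditions of \citet[Assumption~1]{wang2026}.

\begin{assumption}
\label{asp:embedding}
The model has embeddings $E_v\in\RR^s$ and contextual representations $\Theta(c)\in\RR^s$, and the following conditions hold.
\begin{enumerate}
\item The prediction loss satisfies
$$
\sum_{c}p(c)\sum_{v}p(v|c)\log{p(v|c)\over\hat p(v|c)}\le\epsilon_p.
$$
\item The head is $\hat p(v|c)=e^{E_v^T\Theta(c)}/Z(c)$, where $Z(c)=\sum_{v}e^{E_v^T\Theta(c)}$.
\item For some $0<b_\Theta\le B_\Theta<\infty$, the function $A(z)=\log\sum_c e^{z^T\Theta(c)}p(c)/Z(c)$ satisfies
$$
b_\Theta^2\|w\|^2\le w^T\nabla^2A(z)w\le B_\Theta^2\|w\|^2
$$
whenever $z$ is in the convex hull of the embeddings and $w$ is in the span of their differences.
\end{enumerate}
\end{assumption}

The first condition keeps $g_v$ near $f_v$. The second gives $\langle g_v,g_{v'}\rangle=\exp A((E_v+E_{v'})/2)$, and the third turns this formula into bounds on the angle between $g_v$ and $g_{v'}$.

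\begin{theorem}
\label{thm:main}
Suppose Assumption~\ref{asp:embedding} holds and $p_m=\min\{p(v_1),p(v_2)\}>0$. Write $D_E=\|E_{v_1}-E_{v_2}\|^2$. Then $\epsilon_h\le\epsilon_p$, and for both $\epsilon=\epsilon_h$ and $\epsilon=\epsilon_p$,
$$
\left(\sqrt{1-e^{-b_\Theta^2D_E/8}}-\sqrt{\epsilon\over p_m}\right)_+
\le\sqrt{\Gamma_h(v_1,v_2)}\le
\sqrt{1-e^{-B_\Theta^2D_E/8}}+\sqrt{\epsilon\over p_m}.
$$
\end{theorem}

With $\epsilon=\epsilon_p$, this is exactly Theorem~1 of \citet{wang2026}. The one obstacle to a direct Euclidean proof is that the model may get the token frequencies wrong, so that $f_v$ and $g_v$ have different lengths. Normalizing both vectors can then increase their relative error. The original proof handles the normalization with the chain rule. We instead normalize only one of the two, and extend the other until it meets the tangent hyperplane of the unit sphere at the first. The error, relative to the length of the extended vector, is then $\sin(f_v,g_v)$. This is at most $\|f_v-g_v\|/\|f_v\|$, whatever the fitted frequency may be.

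The Euclidean facts involved have classical relatives. The first inequality in \eqref{eq:chain} is a variant, for non-obtuse angles, of the inequality of \citet{dunkl1964}. Related triangle inequalities for angles and their sines are discussed by \citet{castano2014}.

\subsection{Consequences for the Hellinger Loss}

In the present notation, the original proof passes through the estimate
\begin{equation}
\label{eq:old}
h(f_{v_1},g_{v_1})+h(f_{v_2},g_{v_2})\le\sqrt{\epsilon_p/p_m}.
\end{equation}
The standard comparison between conditional and joint Hellinger distances \citep[Lemma~A.5]{foster2023} gives a version of \eqref{eq:old} for $\epsilon_h$, but doubles its right-hand side. The next result shows that some loss is unavoidable along that route, whereas Theorem~\ref{thm:main} has the best coefficient. It is not used in the proof of Theorem~\ref{thm:main}.

\begin{proposition}
\label{prop:sharp}
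There is a family of populations and models satisfying Assumption~\ref{asp:embedding}, with $E_{v_1}=E_{v_2}$ and $\Gamma_h(v_1,v_2)=2/5$, along which
$$
{\epsilon_h\over p_m}\to{2\over5}\qquad{\rm and}\qquad
\left\{h(f_{v_1},g_{v_1})+h(f_{v_2},g_{v_2})\right\}^2\to4-{8\over\sqrt5}>{2\over5}.
$$
Hence the coefficient one of $\sqrt{\epsilon_h/p_m}$ in the upper bound of Theorem~\ref{thm:main} cannot be reduced, and \eqref{eq:old} is false with $\epsilon_h$ in place of $\epsilon_p$.
\end{proposition}

\section{Concluding Remarks}
\label{sc:conclusion}

The original proof is not long, and the gain here lies mainly in the ingredients that are no longer needed. The reversal of the fitted conditional distribution, the chain rule, the nonnegativity of the divergence between token marginals, and the resulting estimate \eqref{eq:old} are replaced by a choice of scale for four vectors. The two Taylor expansions with integral remainder are replaced by midpoint convexity, which is a routine change. We retain from \citet{wang2026} the Jensen gap of $A$, the use of the triangle and Cauchy--Schwarz inequalities, and the classical bound of Hellinger distance by Kullback--Leibler divergence. That bound is now applied once, to the loss as given.

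We have treated only the geometry theorem, and not the approximation or downstream theorems of \citet{wang2026}. Proposition~\ref{prop:sharp} concerns the Hellinger loss, and we make no claim that the coefficient one is optimal for the Kullback--Leibler loss.

\begin{appendices}
\section{Proof}
\label{app:proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Since $\log x\ge1-1/x$ and $\sum_v\|f_v\|^2=\sum_v\|g_v\|^2=1$,
$$
\epsilon_p\ge2\sum_{v,c:\,f_v(c)>0}f_v(c)^2\log{f_v(c)\over g_v(c)}\ge2-2\sum_v\langle f_v,g_v\rangle=\epsilon_h.
$$
It therefore suffices to take $\epsilon=\epsilon_h$. The bounds are trivial if $v_1=v_2$, so label the two distinct tokens $1$ and $2$. Put $\delta_i=\sin(f_i,g_i)$. The distance from $f_i$ to the line spanned by $g_i$ is $\delta_i\|f_i\|$, and it is at most $\|f_i-g_i\|$. As $\|f_i\|^2\ge p_m$,
\begin{equation}
\label{eq:sines}
\delta_1^2+\delta_2^2\le\epsilon_h/p_m.
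\end{equation}

We next compare the two angles. We have $\langle f_i,g_i\rangle>0$, because all entries of $g_i$ are positive. Let $y_i=g_i/\|g_i\|$, and let $x_i$ be the positive multiple of $f_i$ with $\langle x_i,y_i\rangle=1$. Then $x_i-y_i$ is orthogonal to $y_i$, so $\|x_i\|\ge1$ and $\|x_i-y_i\|=\delta_i\|x_i\|$. With $N=(\|x_1\|^2+\|x_2\|^2)^{1/2}\ge\sqrt2$,
\begin{equation}
\label{eq:chain}
\begin{aligned}
N\,h(f_1,f_2)\le\|x_1-x_2\|&\le\|y_1-y_2\|+\delta_1\|x_1\|+\delta_2\|x_2\|\\
&\le N\,h(g_1,g_2)+N\sqrt{\delta_1^2+\delta_2^2}.
\end{aligned}
\end{equation}
The first inequality is the law of cosines, with $2\|x_1\|\|x_2\|\le N^2$ and $\cos(f_1,f_2)\ge0$. The second is the triangle inequality. The third uses $\|y_1-y_2\|=\sqrt2\,h(g_1,g_2)$ and Cauchy--Schwarz. The argument for \eqref{eq:chain} also applies with $f$ and $g$ exchanged, and this leaves $\delta_i$ unchanged. Dividing by $N$ and using \eqref{eq:sines} gives
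\begin{equation}
\label{eq:transfer}
\left|\sqrt{\Gamma_h(1,2)}-h(g_1,g_2)\right|\le\sqrt{\epsilon_h/p_m}.
\end{equation}

Finally, let $\varphi(t)=A((1-t)E_1+tE_2)$ for $0\le t\le1$. By the definition of $A$, we have $\|g_1\|^2=e^{\varphi(0)}$, $\|g_2\|^2=e^{\varphi(1)}$ and $\langle g_1,g_2\rangle=e^{\varphi(1/2)}$. Thus
$$
h(g_1,g_2)=\sqrt{1-e^{-J}},\qquad J={\varphi(0)+\varphi(1)\over2}-\varphi(1/2).
$$
By the curvature condition, $\varphi(t)-b_\Theta^2D_Et^2/2$ is convex and $\varphi(t)-B_\Theta^2D_Et^2/2$ is concave. Comparing each at $1/2$ with its average at $0$ and $1$ gives $b_\Theta^2D_E/8\le J\le B_\Theta^2D_E/8$. Together with \eqref{eq:transfer} and $\sqrt{\Gamma_h}\ge0$, this proves both bounds. \qed

\subsection{Proof of Proposition~\ref{prop:sharp}}

Take tokens $1,2,3$, two equally likely contexts $c=\pm1$, and $0<u<1/40$. Let
$$
p(\cdot\,|\,{+1})=(36u,\,4u,\,1-40u)\qquad{\rm and}\qquad p(\cdot\,|\,{-1})=(4u,\,36u,\,1-40u).
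$$
For $v_1=1$ and $v_2=2$, we have $p_m=20u$. The vectors $f_1$ and $f_2$ are proportional to $(3,1)$ and $(1,3)$, so $\Gamma_h(1,2)=1-6/10=2/5$.

For the model, take $s=1$, $E_1=E_2=1$, $E_3=0$ and $\Theta(c)=\log(16u)+cu$. The prediction loss is finite. The second derivative $A''(z)$ is the variance of the nonconstant function $\Theta$ under positive weights, so it is positive and continuous on $[0,1]$. Hence Assumption~\ref{asp:embedding} holds for each $u$, with suitable constants.

As $u\to0$, in both contexts $\hat p(1|c)=\hat p(2|c)=16u+O(u^2)$ and $\hat p(3|c)=1-O(u)$. Therefore
$$
\epsilon_h=(6-4)^2u+(2-4)^2u+O(u^2)=8u+O(u^2),
$$
and $\epsilon_h/p_m\to2/5$. The direction of $g_1=g_2$ tends to that of $(1,1)$, so $h(f_i,g_i)^2\to1-2/\sqrt5$ for $i=1,2$. This gives the second limit. Since $D_E=0$, the upper bound of Theorem~\ref{thm:main} reads $\sqrt{2/5}\le\sqrt{\epsilon_h/p_m}$, which is an equality in the limit. \qed

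\end{appendices}
\end{document}
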